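# The Price of Discovery in Well-Conditioned Unimodal Bandits on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphical unimodal bandit, the best arm can be verified by sampling its neighbors, yet the existing bounds for discovering it on a general graph are polynomial in the number of arms $K$. We show that this is avoidable for well-conditioned rewards. Suppose that every suboptimal arm has a neighbor that is better by at least $\Delta$, and that neighbors differ by at most $C\Delta$, where $\Delta\le1$ and $2\le C\le K$. On every graph of maximum degree $d$, our algorithm pays the verification cost plus a confidence-independent term of $d\Delta^{-2}\exp(O(\sqrt{\log K\log(C\log K)}))$, up to logarithms of $1/\Delta$. It knows neither $\Delta$ nor $C$.

For fixed $\Delta$ and $C=K^{o(1)}$, we construct graphs of degree four on which the order of this exponent is optimal. When $\log\log K\ll\log C\ll\log K$, we determine the worst-case exponent over such graphs up to a factor $1+o(1)$, for every $\Delta\le 1$. The fixed-$\Delta$ bounds also hold for noise-free local search with integer-valued Lipschitz functions.

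## 1 Introduction

In a stochastic Multi-Armed Bandit (MAB) problem, a player repeatedly selects an arm $x$ and observes a noisy sample of its unknown value $\mu(x)$. Best arm identification asks for the maximizer of $\mu$, with error probability at most $\delta$ and as few queries as possible. In the unimodal variant the arms are the vertices of a graph, and only the best arm has no better neighbor.

Consider tuning a system whose configurations are linked by small edits. A proposed optimum is easy to check, since one only needs to try each edit. Reaching it may take a very long sequence of edits, and the configuration graph need not have any useful geometry.

Karnin [10] showed that these two tasks essentially contribute additively to the query complexity, with only verification multiplied by $\log(1/\delta)$. Identification is therefore as easy as verification once $\delta$ is small enough. How small depends on the ratio between the two costs, which we call the *price of discovery*. For unimodal bandits, the bounds of [10] on this ratio can be polynomial in $K$. They then take effect only at exponentially small $\delta$.

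We show that on every graph the price is $K^{o(1)}$, provided the *condition number* $C$ is $K^{o(1)}$. This number compares the largest change across an edge with the guaranteed improvement $\Delta$, and costs are measured in units of $d\Delta^{-2}$. We assume nothing about the diameter, separators or dimension of the graph.

We also show that the price is not polylogarithmic, even for $C=2$ and degree four. For $\log\log K\ll\log C\ll\log K$, our bounds meet. With $\lambda=\ln K\ln C$ and $s=\ln(1/\Delta)$, the worst-case price on graphs of degree four is $\exp((1+o(1))X(\lambda,s))$, where

$$
X(\lambda,s)=\begin{cases}\sqrt{2\lambda+6s^2}-2s,& 0\le s\le\sqrt{2\lambda/3},\\[2pt] \sqrt{2\lambda/3},& s\ge\sqrt{2\lambda/3}.\end{cases}\tag{1}
$$

The algorithm climbs, and occasionally probes distant arms at low accuracy. Since values change slowly, each good arm is surrounded by a ball of good arms. If the probes miss this ball, it must be a tiny fraction of the region probed. A long climb thus produces a chain of balls whose sizes drop rapidly, and the drops multiply to at most $K$. The lower bound builds a graph that realizes such a chain. Table 1 summarizes the results.

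| Source | Regime | Price of discovery |
|---|---|---|
| [6], as stated in [10] | any $C$ | at most $K$ |
| [10] | any $C$ | at most $\min\{D,\ \sum_{x\ne x^*}(\Delta/\Delta_x)^2\}$ |
| [2], with repeated sampling | any $C$ | at most $\sqrt K$ |
| Corollary 8 | fixed $\Delta$, $2\le C\le K^{o(1)}$ | $\exp\Theta\big(\sqrt{\ln K\ln(C\ln K)}\big)$ in the worst case |
| Corollary 8 | $\ln\ln K\ll\ln C\ll\ln K$ | $\exp\big((1+o(1))X(\lambda,s)\big)$ in the worst case |

*Table 1: Confidence-independent cost on bounded-degree graphs, in units of $\Delta^{-2}$ and without logarithmic factors. Here $\Delta_x=\mu(x^*)-\mu(x)$, and $D$ is the largest diameter of a spanning tree on which $\mu$ remains unimodal.*

**Related Works:** Unimodal bandits on graphs were introduced in [15], which also uses two-sided slope conditions on the interval. We review the bandit literature in Section 4 and the local search literature in Section 5.

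The closest technique comes from routing in small worlds. Fraigniaud and Giakkoupis [7] add random long links to an arbitrary graph so that a known target is reached in $2^{(\log K)^{1/2+o(1)}}$ hops, nearly matching a lower bound of [8]. From that work we take the ideas of sampling at all distance scales, rejecting long hops that make too little progress, and charging failures to volume growth. Sampling from balls also appears in [9], and our budget schedule resembles that of [13]. In our problem the target is unknown and the objective is noisy. Our lower bound applies to algorithms that may query any vertex. It adapts the hidden paths and relational adversary of Aaronson [1].

## 2 Formulation of the Problem

The arms are the $K\ge2$ vertices of a known connected graph $G$ of maximum degree $d$. We write $\Gamma(x)$ for the neighbors of $x$, $\mathrm{dist}$ for graph distance, and $B(x,r)=\{y:\mathrm{dist}(x,y)\le r\}$. A query to $x$ returns $\mu(x)$ plus independent, centered, 1-subgaussian noise. Throughout, $L=\lceil\log_2K\rceil$.

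An instance is *unimodal* if every arm other than the best arm $x^*$ has a strictly better neighbor. Its verification complexity is

$$H_{\rm verify}=\sum_{y\in\Gamma(x^*)}\Delta_y^{-2}.$$

**Definition 1.** *Let $\Delta\in(0,1]$ and $C\ge2$. An instance is* $(\Delta,C)$-conditioned *if every $x\ne x^*$ has a neighbor $y$ with $\mu(y)\ge\mu(x)+\Delta$, and $|\mu(x)-\mu(y)|\le C\Delta$ on every edge.*

**Definition 2.** *Let $N(G,C,\Delta)$ be the minimax expected number of queries needed to output $x^*$ with probability at least $2/3$ on all $(\Delta,C)$-conditioned instances on $G$ with standard Gaussian noise. The* worst-case price of discovery *is*

$$P(K,C,\Delta)=\Delta^2\max_G N(G,C,\Delta),$$

*where $G$ ranges over connected graphs with $K$ vertices and maximum degree at most four.*

The function (1) enters the proofs as follows. For $s\ge0$ let

$$\psi(z)=z+2\min\{z,s\},\qquad \Psi(x)=\int_0^x\psi(z)\,dz .$$

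Then $X(\lambda,s)$ is the solution of $\Psi(X)=\lambda$. It increases with $\lambda$ and does not increase with $s$. Since $\Psi$ is convex and $x^2/2\le\Psi(x)\le3x^2/2$,

$$
\sqrt{2\lambda/3}\le X(\lambda,s)\le\sqrt{2\lambda},\qquad X(c\lambda,s)\le cX(\lambda,s)\quad\text{for }c\ge1. \tag{2}
$$

## 3 Boosting Local Ascent with Long Jumps

The exploration algorithm does not need unimodality. It finds an *$\epsilon$-local maximum*, meaning an arm $x$ with $\mu(y)<\mu(x)+\epsilon$ for all $y\in\Gamma(x)$. It works with $f=\mu/\epsilon$ and uses three ingredients.

**Estimates.** Let $\kappa=1/(200K^2(L+1)^2)$. To *estimate $y$ to within $\gamma$*, average $\lceil2\ln(2/\kappa)/(\epsilon\gamma)^2\rceil$ fresh samples and divide by $\epsilon$. The result $\hat f(y)$ is within $\gamma$ of $f(y)$ with probability at least $1-\kappa$.

**Probe sets.** Let $Y(x,r,n)\subseteq B(x,r)$ meet every ball of $G$ that is contained in $B(x,r)$ and has at least $|B(x,r)|/n$ vertices. There are at most $K^2$ such balls, and in any collection of them some vertex lies in at least a $1/n$ fraction. Greedy selection therefore gives $|Y(x,r,n)|\le2n\ln K+1$ in polynomial time.

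**Slopes.** Let $\eta=1/(4(L+1))$ and $\beta_j=\frac12-(j+1)\eta$. For $0\le j\le L$ we have $\frac14\le\beta_j\le\frac12-\eta$. A round with a larger budget may accept a slightly shallower jump.

> **Algorithm 1** Exploration
>
> **Input:** graph $G$, accuracy $\epsilon\in(0,1]$. Start at any arm $x$.
>
> For $t=1,\dots,K$, let $2^{j(t)}$ be the largest power of two dividing $t$, and do the following.
>
> 1. **Probe.** For all powers of two $r\in[1,2^L]$ and $p\in[1,\min\{1/\epsilon,K\}]$, estimate $x$ and the arms of $Y(x,r,2^{j(t)}p^2)$ to within $\gamma=\eta p/8$. Give each probed arm $y$ the score $\hat f(y)-\hat f(x)-2\gamma$. It is a *candidate* if this score is at least $\beta_{j(t)}\mathrm{dist}(x,y)$.
> 2. **Jump.** Move to the candidate with the highest score over all $(r,p)$. Stay if there is none.
> 3. **Climb.** Estimate the current arm and its neighbors to within $1/8$. If a neighbor appears better by at least $3/4$, move to it. Otherwise output the current arm and halt.

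**Theorem 3.** *There is an absolute constant $A$ with the following property. Let $2\le C\le K$, and suppose $|\mu(x)-\mu(y)|\le2C\epsilon$ on every edge. With probability at least $0.99$, Algorithm 1 outputs an $\epsilon$-local maximum after*

$$O\Big(d\epsilon^{-2}\,C^2L^{11}\exp X\big(\ln K\cdot\ln(AC\ln^2K),\ \ln(1/\epsilon)\big)\Big)$$

*queries.*

The factor 2 in the hypothesis leaves room for guessing $\Delta$ later. By (2), the bound has a simpler form.

**Corollary 4.** *The bound in Theorem 3 is $d\epsilon^{-2}\exp\big(O(\sqrt{\log K\log(C\log K)})\big)$. If $C=K^{o(1)}$, it is $d\epsilon^{-2}K^{o(1)}$.*

We prepare the proof. At most $2K^2(L+1)^2$ estimates are made, so all are accurate with probability at least $0.99$. Assume this event. Then:

- A score is at most the true gain $f(y)-f(x)$, and at least the true gain minus $4\gamma$.
- A jump in round $t$ gains at least $\beta_{j(t)}$ times its distance.
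- A climbing move gains at least $1/2$, and the output is an $\epsilon$-local maximum.

Call a round *complete* if it ends with a climbing move. Each complete round increases $f$, so fewer than $K$ rounds are complete and the algorithm produces an output.

Let $x_t$ be the position at the start of round $t$. For a power of two $n$, a *block of length $n$* is a set $I=\{t,\dots,t+n-1\}$ of complete rounds with $n$ dividing $t$. Define

$$\mathrm{gain}(I)=f(x_{t+n})-f(x_t),\qquad B(I)=B\big(x_t,\,10\,\mathrm{gain}(I)\big).$$

Let $q$ be the smallest power of two that is at least $160\,C\ln(4CK)/\eta$. Then $q\le AC\ln^2K$ for an absolute constant $A$. In $\psi$, take $s=\ln(1/\epsilon)$.

**Lemma 5.** *Every block $I$ of length $n\ge q$ contains a block $I'$ of length $n/q$ with*

$$|B(I)|\ge e^{\psi(\ln(n/q))}\,|B(I')|.$$

*Proof.* Let $I$ start at round $t$. Write $\beta=\beta_{j(t)}$, and let $z$ be the position after the jump step of that round. For $b=1,\dots,q$ put

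$$S_b=f(x_{t+bn/q})-f(z).$$

This sequence increases, with $S_1\ge n/(2q)\ge1/2$ and $S_q\le2CK$. Hence some $b<q$ satisfies

$$S_{b+1}/S_b\le(4CK)^{1/(q-1)}\le1+4\ln(4CK)/q .$$

Let $I'$ be the block of length $n/q$ starting at round $t+bn/q$. Write $x'=x_{t+bn/q}$ and $S=S_b$. The ball $B(I')$ has center $x'$ and radius

$$\rho=10(S_{b+1}-S_b)\le \eta S/(4C).$$

Every round $t'$ with $t<t'<t+n$ has $j(t')<j(t)$. So every move between $z$ and $x'$ gains at least $\beta+\eta$ times its distance. As $\beta+\eta\le1/2$,

$$S-\beta\,\mathrm{dist}(z,x')\ge \frac{\eta S}{\beta+\eta}\ge2\eta S.$$

Also $f(z)-f(x_t)\ge\beta\,\mathrm{dist}(x_t,z)$. Since $f$ is $2C$-Lipschitz, every $y\in B(I')$ satisfies

$$f(y)-f(x_t)-\beta\,\mathrm{dist}(x_t,y)\ge2\eta S-(2C+\beta)\rho\ge\eta S,\tag{3}$$

$$f(y)\ge f(z)+S-\eta S/2.\tag{4}$$

Let $p$ be the largest power of two not exceeding $\min\{n/q,1/\epsilon\}$. Then $p\le2S$, so the corresponding accuracy satisfies $4\gamma\le\eta S$.

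Suppose some $y\in B(I')$ was probed in round $t$ with this $p$. By (3) it was a candidate. By (4) its score exceeded $f(z)-f(x_t)$, which is an upper bound on any score of $z$. This contradicts the choice of $z$. Thus $B(I')$ misses all probe sets of round $t$ that use this $p$.

Every move gains at least a quarter of its distance, and $\rho\le\mathrm{gain}(I)$. Hence $B(I')\subseteq B(x_t,5\,\mathrm{gain}(I))$. Let $r$ be the smallest power of two that is at least $\min\{5\,\mathrm{gain}(I),K\}$. Then

$$B(I')\subseteq B(x_t,r)\subseteq B(I).$$

Since $Y(x_t,r,2^{j(t)}p^2)$ misses $B(I')$ and $2^{j(t)}\ge n$,

$$\frac{|B(I)|}{|B(I')|}>np^2\ge\frac nq\min\Big\{\frac nq,\frac1\epsilon\Big\}^2=e^{\psi(\ln(n/q))}.\qquad\square$$

*Proof of Theorem 3.* Suppose $T\ge1$ rounds are complete. Let $n$ be the largest power of two with $2n-1\le T$. Then $\{n,\dots,2n-1\}$ is a block and $T<4n$.

Put $m=\lfloor\log_qn\rfloor$. If $m\ge1$, apply Lemma 5 $m$ times. The resulting blocks have lengths at least $q^{m-1},\dots,q,1$. Every ball has between $1$ and $K$ vertices, so

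$$\ln K\ge\sum_{k=0}^{m-1}\psi(k\ln q)\ge\frac{\Psi((m-1)\ln q)}{\ln q}.$$

Thus $q^{m-1}\le\exp X(\ln K\ln q,s)$, which also holds for $m=0$. It follows that

$$T<4q^{m+1}\le4q^2\exp X(\ln K\ln q,s).$$

It remains to count queries. For one pair $(r,p)$, round $t$ makes $O(2^{j(t)}p^2L)$ estimates, each costing $O(L^3/(\epsilon p)^2)$. There are $O(L^2)$ pairs, and the climbing step costs $O(dL/\epsilon^2)$. Finally, $\sum_{t\le T+1}2^{j(t)}\le(T+1)(L+1)$. The total is $O((T+1)(L^7+dL)/\epsilon^2)$, also when $T=0$. Substituting $q=O(CL^2)$ gives the claim. $\square$

## 4 Application to Unimodal Bandits

Combes and Proutiere [6] showed that the asymptotic cost of a unimodal bandit depends only on the neighbors of $x^*$. Their additive term involves all $K$ arms. Karnin [10] gave two exploration procedures for general graphs, based on local ascent and on unstructured elimination. Both bounds can be polynomial for perfectly conditioned rewards. For example, on a three-dimensional grid with $\mu(x)=-\Delta\,\mathrm{dist}(x,x^*)$, both are $\Omega(K^{1/3}\Delta^{-2})$.

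Poiani et al. [14] obtained asymptotically optimal identification on the line. They also proved a lower bound linear in $K$, using flat instances that Definition 1 excludes.

In Appendix A we combine Algorithm 1 with a local verifier, following the explore-verify scheme of [10].

**Theorem 6.** *There is an algorithm whose only inputs are $G$ and $\delta\in(0,1/2)$, and which errs with probability at most $\delta$ on every unimodal instance. On a $(\Delta,C)$-conditioned instance with $C\le K$, its expected number of queries is*

$$O\big(H_{\rm verify}\ln(1/\delta)\big)+\tilde O\Big(d\Delta^{-2}C^2\exp X\big(\ln K\cdot\ln(AC\ln^2K),\ \ln(1/\Delta)\big)\Big),$$

*where $\tilde O$ hides powers of $\log(K/\Delta)$.*

Under Gaussian noise, the first term is necessary for every algorithm with this error guarantee when $\delta\le1/4$. Indeed, raising one neighbor of $x^*$ just above $\mu(x^*)$ preserves unimodality, so the change of measure of [11] applies to each neighbor.

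The next theorem, proved in Appendix B, addresses the second term.

**Theorem 7.** *Let $K\to\infty$, with $C\ge2$ and $\ln C=o(\ln K)$.*

1. *If $C\to\infty$, then uniformly in $\Delta\in(0,1]$,*
$$\ln P(K,C,\Delta)\ge(1-o(1))\,X(\ln K\ln C,\ln(1/\Delta)).$$
*If also $\ln(1/\Delta)\ge\sqrt{\ln K\ln C}$, the hard instances can be taken to have means in $[0,1]$.*
2. *For fixed $\Delta$, we have $\ln P(K,C,\Delta)\ge(1-o(1))\sqrt{\ln K\ln(C^2\ln K)}$.*
3. *In all cases, $\ln P(K,C,\Delta)=\Omega(\sqrt{\ln K\ln C})$.*

**Corollary 8.** *Let $K\to\infty$, with $C\ge2$ and $\ln C=o(\ln K)$. For fixed $\Delta$,*

$$(1-o(1))\sqrt{\ln K\ln(C^2\ln K)}\ \le\ \ln P(K,C,\Delta)\ \le\ (1+o(1))\sqrt{\ln K\ln(C^2\ln^4K)} .$$

*If $\ln\ln K=o(\ln C)$, then uniformly in $\Delta\in(0,1]$,*

$$\ln P(K,C,\Delta)=(1+o(1))\,X(\ln K\ln C,\ln(1/\Delta)).$$

*Proof.* The lower bounds are Theorem 7. For the upper bounds, run Algorithm 1 with $\epsilon=\Delta$ and stop it at the bound of Theorem 3. The only $\Delta$-local maximum is $x^*$. The logarithm of $C^2L^{11}$ is $o(\sqrt{\ln K\ln C})$, and (2) gives both statements. $\square$

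## 5 Application to Local Search

With exact observations, our problem becomes black-box local search. Aldous's algorithm [2] uses $O(\sqrt{Kd})$ queries on every graph, which is nearly optimal on bounded-degree expanders [3]. Deterministic algorithms are governed by separators [12], and limited adaptivity is studied in [4]. These results concern arbitrary functions. Smoothness is exploited in [5] for Euclidean domains. The following result exploits it on all graphs.

**Theorem 9.** *Let $\mu$ be an integer-valued function that changes by at most $C$ across each edge, where $2\le C\le K$. A deterministic algorithm finds a local maximum with*

$$d\cdot\exp\big(O(\sqrt{\log K\log(C\log K)})\big)$$

*exact queries. Conversely, for $\ln C=o(\ln K)$ there are graphs of maximum degree four on which every randomized algorithm with success probability $2/3$ needs $\exp\big((1-o(1))\sqrt{\ln K\ln(C^2\ln K)}\big)$ expected queries on some such function.*

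*Proof.* Run Algorithm 1 with $\epsilon=1$, using exact values as estimates. It is deterministic, and a 1-local maximum of an integer-valued function is a local maximum. The lower bound is the case $\Delta=1$ of Theorem 7(2), which Appendix B also proves for exact observations. $\square$

## 6 Conclusions

When the condition number is $K^{o(1)}$, discovering the best arm of a unimodal bandit costs $d\Delta^{-2}K^{o(1)}$ queries on every graph, given $\Delta$. We determined the worst-case exponent for $\log\log K\ll\log C\ll\log K$.

Our bounds do not meet exactly for bounded $C$. For fixed $\Delta$, they place the exponent between $1-o(1)$ and $2+o(1)$ times $\sqrt{\ln K\ln\ln K}$. For very small $\Delta$, they leave a factor of order $\sqrt{\ln\ln K}$ in the exponent. The lower bounds concern the worst graph, and we do not characterize the price on each individual graph.

## References

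[1] S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM Journal on Computing*, 35(4), 2006.

[2] D. Aldous. Minimization algorithms and random walk on the d-cube. *Annals of Probability*, 11(2), 1983.

[3] S. Brânzei, D. Choo, and N. Recker. The sharp power law of local search on expanders. In *SODA*, 2024. arXiv:2305.08269.

[4] S. Brânzei, I. Panageas, and D. Paparas. The query complexity of local search in rounds on general graphs. arXiv:2601.13266, 2026.

[5] S. Bubeck and D. Mikulincer. How to trap a gradient flow. In *COLT*, 2020. arXiv:2001.02968.

[6] R. Combes and A. Proutiere. Unimodal bandits: Regret lower bounds and optimal algorithms. In *ICML*, 2014.

[7] P. Fraigniaud and G. Giakkoupis. On the searchability of small-world networks with arbitrary underlying structure. In *STOC*, 2010.

[8] P. Fraigniaud, E. Lebhar, and Z. Lotker. A doubling dimension threshold Θ(log log n) for augmented graph navigability. In *ESA*, 2006.

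[9] D. Karger and M. Ruhl. Finding nearest neighbors in growth-restricted metrics. In *STOC*, 2002.

[10] Z. Karnin. Verification based solution for structured MAB problems. In *NIPS*, 2016.

[11] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

[12] D. Llewellyn, C. Tovey, and M. Trick. Local optimization on graphs. *Discrete Applied Mathematics*, 23, 1989.

[13] M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47, 1993.

[14] R. Poiani, M. Jourdan, E. Kaufmann, and R. Degenne. Best-arm identification in unimodal bandits. In *AISTATS*, 2025. arXiv:2411.01898.

[15] J. Y. Yu and S. Mannor. Unimodal bandits. In *ICML*, 2011.

# Supplementary Material

## A Verification

A *comparison* of $x$ with $y$ draws a fresh sample of each and subtracts the second from the first. Let $Z_y(t)$ be the average of $t$ comparisons. It exceeds its mean by $\gamma$ with probability at most $e^{-t\gamma^2/4}$, and the same bound holds for the lower tail. Put

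$$\gamma_t(\alpha)=2\sqrt{\ln(2dt^2/\alpha)/t}.$$

> **Algorithm 2** Verification
>
> **Input:** arm $x$, confidence parameter $\alpha$. Run the following tests on separate samples, alternating one comparison at a time, until one of them stops.
>
> - **Accept.** Take the neighbors $y$ of $x$ in turn, and compare until $Z_y(t)>\gamma_t(\alpha)$. After the last neighbor, output "success".
> - **Reject.** Compare $x$ with its neighbors in round-robin order. Output "fail" if some $Z_y(t)<-\gamma_t(0.01)$.

**Lemma 10.** *On a unimodal instance, Algorithm 2 accepts a suboptimal arm with probability at most $\alpha$, and accepts $x^*$ with probability at least $0.99$. On a $(\Delta,C)$-conditioned instance, its expected cost is $O(d\Delta^{-2}\ln(2d/\Delta))$, plus $O(H_{\rm verify}\ln(1/\alpha))$ if $x=x^*$.*

*Proof.* A suboptimal arm has a better neighbor. The first test passes that neighbor with probability at most $\sum_t\alpha/(2dt^2)\le\alpha$. For $x=x^*$, a union bound over neighbors and times shows that the second test ever stops with probability at most $0.01$.

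For the cost, let $x=x^*$, so that $\Delta_y\ge\Delta$ for each neighbor $y$. Once $t$ exceeds a quantity of order $1+\Delta_y^{-2}\ln(2d/(\alpha\Delta))$, we have $\gamma_t(\alpha)\le\Delta_y/2$. For such $t$, the probability that $y$ needs more than $t$ comparisons is at most $e^{-t\Delta_y^2/16}$. Summing over $t$ and $y$ bounds the cost of the first test.

If $x\ne x^*$, apply the same calculation to a neighbor that is better by at least $\Delta$. The second test stops after $O(\Delta^{-2}\ln(2d/\Delta))$ expected passes. Alternating between the tests costs a constant factor. $\square$

*Proof of Theorem 6.* Proceed in phases $r=1,2,\dots$. In phase $r$, run Algorithm 1 with each $\epsilon\in\{1,\frac12,\dots,2^{-r}\}$, stopping each run after $2^r$ queries. Pass every output to Algorithm 2 with $\alpha=\delta/(4r^3)$, and return the first accepted arm. The error probability is at most $\sum_r(r+1)\delta/(4r^3)\le\delta$.

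Let $\epsilon^*$ be the power of two in $(\Delta/2,\Delta]$. Theorem 3 applies with $\epsilon=\epsilon^*$, and the only $\epsilon^*$-local maximum is $x^*$. Let $Q\ge2d/(\epsilon^*)^2$ be its query bound, and put $r_0=\lceil\log_2Q\rceil$. Each phase $r\ge r_0$ includes $\epsilon^*$, so it ends the algorithm with conditional probability at least $0.98$.

The expected number of verification calls on $x^*$ is at most $1/0.99$. Using $H_{\rm verify}\le d\Delta^{-2}$, the total expected cost is at most

$$O\big(H_{\rm verify}\ln(1/\delta)\big)+\sum_{r\ge1}0.02^{\max\{r-r_0,0\}}(r+1)\Big(2^r+O\big(d\Delta^{-2}\ln(2dr/\Delta)\big)\Big).$$

The sum is $O(Q\log^3Q)$, and $\log Q=O(\log(K/\Delta))$. Since $X$ does not increase with $s$, we may replace $\ln(1/\epsilon^*)$ by $\ln(1/\Delta)$ in $Q$. $\square$

## B Lower Bound

### B.1 Auxiliary Tools

We use a noisy form of the relational adversary bound of [1]. Let $N_\mu(v)$ be the expected number of queries to $v$ under $\mu$.

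**Lemma 11.** *Suppose $\mu$ and $\mu'$ have different best arms and the noise is standard Gaussian. If an algorithm has finite expected cost and succeeds with probability at least $2/3$ on both, then*

$$\sum_v\min\{1,(\mu(v)-\mu'(v))^2\}\,\min\{N_\mu(v),N_{\mu'}(v)\}\ge\frac1{72}.$$

*The same holds for exact observations if $\mu$ and $\mu'$ are integer-valued.*

*Proof.* Choose one of the two instances uniformly. Let $\pi_t$ be the posterior probability of $\mu$ after $t$ queries, frozen when the algorithm stops. This is a martingale with $\pi_0=1/2$. The success guarantee gives $\mathbb E\min\{\pi_\infty,1-\pi_\infty\}\le1/3$. Hence

$$\sum_t\mathbb E(\pi_{t+1}-\pi_t)^2=\mathbb E(\pi_\infty-\tfrac12)^2\ge\tfrac1{36}.$$

Suppose $\pi_t=\pi$ and the next query is to $v$. Let $\phi,\phi'$ be the two reward densities, and put $D_v=\mu(v)-\mu'(v)$. The conditional variance of $\pi_{t+1}$ is

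$$
\begin{aligned}
\pi^2(1-\pi)^2\int\frac{(\phi-\phi')^2}{\pi\phi+(1-\pi)\phi'}
&\le\pi(1-\pi)\int\frac{(\phi-\phi')^2}{\phi+\phi'}\\
&\le2\pi(1-\pi)\int\big(\sqrt\phi-\sqrt{\phi'}\big)^2
=4\pi(1-\pi)\big(1-e^{-D_v^2/8}\big).
\end{aligned}
$$

This is at most $4\pi(1-\pi)\min\{1,D_v^2\}$. For exact integer observations the same bound holds, because the variance is at most $\pi(1-\pi)$ and vanishes when $D_v=0$.

Finally,

$$\sum_t\mathbb E\big[\pi_t\mathbf 1\{\text{query }t+1\text{ is to }v\}\big]=\tfrac12N_\mu(v).$$

Replacing $\pi_t$ by $1-\pi_t$ gives $\frac12N_{\mu'}(v)$. Since $\pi_t(1-\pi_t)$ is at most both $\pi_t$ and $1-\pi_t$, the claim follows. $\square$

### B.2 The Graph

Replacing $C$ by $\lfloor C\rfloor$ does not affect the asymptotic claims of Theorem 7, so let $C\ge2$ be an integer. Fix integers $n\ge2$ and $m\ge1$, and put

$$g=2ne^{4n/C},\qquad M_i=\big\lceil n^i\min\{g^i,1/\Delta\}^2\big\rceil\quad(0\le i\le m).$$

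Thus $M_0=1$, and $M_i\ge2$ for $i\ge1$. We assume

$$2L\,g^mM_m\prod_{i=1}^mM_i\le K.\tag{5}$$

**Skeleton.** A *step* is an integer $u\in\{0,\dots,n^m-1\}$, with base-$n$ digits $u_1,\dots,u_m$, least significant first. Let $i(u,u')$ be the largest index at which the digits of $u$ and $u'$ differ, with $i(u,u)=0$.

A *node* is a pair $(u,a)$, where $a\in\prod_{k=1}^m\{0,\dots,M_k-1\}$ and $a_k=0$ whenever $u_k=0$. For $u<n^m-1$, let $i=i(u,u+1)$. There is an *arc of level $i$* from $(u,a)$ to each node $(u+1,a')$ that agrees with $a$ above coordinate $i$. The coordinates of $a'$ below $i$ are zero, so there are exactly $M_i$ such arcs, one for each value of $a'_i$.

A *cell of level $i$* consists of all nodes with prescribed $u_k$ and $a_k$ for every $k>i$. Any two cells are nested or disjoint. Level 0 gives single nodes, and level $m$ gives the whole skeleton. Each cell has a unique node at its first step, called its *entry*. Both ends of a level-$i$ arc lie in one cell of level $i$, and its head is the entry of its cells of all lower levels.

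**Vertices.** Replace each node by a *gadget*: a center that is the root of an in-tree and an out-tree. The trees have one leaf for each incoming or outgoing arc respectively, and a tree is omitted if there are no such arcs. All leaves are at depth $L$, and each vertex has at most two children in its tree. This is possible since $\prod_iM_i\le2^L$.

Replace each arc from step $u$ by a path of length $w_u$ between its two leaves, called a *wire*. The resulting graph is connected and has maximum degree at most four.

Give the first center *depth* $0$, and let the depth $h(v)$ increase by one along every forward edge. Centers at step $u$ have depth $h_u$, where $h_{u+1}=h_u+2L+w_u$. The wire lengths are defined recursively by

$$w_u=\Big\lceil\frac{2(h_u-h_b+L)}{C-1}\Big\rceil,\tag{6}$$

where $b$ is $u$ with its lowest $i(u,u+1)$ digits set to zero.

Let $H_i$ be $2L$ plus the difference between the last and first center depths in a level-$i$ cell. By (6), it is the same for all cells of that level.

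**Lemma 12.** *We have $H_i\le2Lg^i$, and the graph has at most $K$ vertices.*

*Proof.* Clearly $H_0=2L$. The steps of a level-$i$ cell split into $n$ consecutive groups according to digit $i$. Let $A_k$ be $2L$ plus the depth difference between the entry's center and the last centers of the $k$-th group. Then $A_1=H_{i-1}$ and $A_n=H_i$. By (6),

$$A_{k+1}\le(1+4/C)A_k+H_{i-1}+1.$$

Hence $H_i\le2ne^{4n/C}H_{i-1}$.

There are at most $H_m$ depths. Each holds at most $M_m\prod_iM_i$ vertices, which bounds the number of arcs leaving any step. Now apply (5). $\square$

### B.3 The Rewards

A *trunk* is a directed skeleton path from the first step to the last. We identify it with the corresponding path in the graph, from its first center to its last.

A cell is *visited* if it contains a trunk node. In that case the trunk passes through its entry and stays inside it during all of its steps. The *anchor* of a node or arc is the depth of the entry's center in the smallest visited cell containing it.

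Define an integer-valued function $f$ as follows.

1. On the trunk, and in the in-tree of a trunk node, $f(v)=h(v)$.
2. In the out-tree of a trunk node, $f(v)=2h(z)-h(v)$, where $z$ is the last trunk vertex on the path from the center to $v$.
3. In the gadget of any other node, with anchor $\theta$, $f(v)=2\theta-h(v)$.
4. Inside a non-trunk wire from $y$ to $y'$, whose arc has anchor $\theta$,

$$f(v)=\max\big\{f(y)-C(h(v)-h(y)),\ \ f(y')-C(h(y')-h(v)),\ \ 2\theta-h(v)\big\}.\tag{7}$$

Let $v$ belong to the gadget of a node, or the wire of an arc, contained in a visited cell whose entry has center depth $\theta$. The definitions give

$$\min\{h(v),\,2\theta-h(v)\}\le f(v)\le h(v).\tag{8}$$

For the upper bound in rule 3, note that a non-trunk node is never the entry of a visited cell. Its anchor therefore comes from an earlier step.

To reach exactly $K$ vertices, attach a balanced binary tree to the first center by one edge. On it, let $f$ be minus the distance to that center. These values lie in $[-L,0]$ and do not depend on the trunk.

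**Lemma 13.** *The instance $\mu=\Delta f$ is $(\Delta,C)$-conditioned, and its best arm is the last center of the trunk. Also $|f|\le H_m$.*

*Proof.* We first show that (7) also holds at the two ends $y,y'$ of a non-trunk wire. By (8), its third term does not exceed $f$ at either end. It remains to check that $|f(y)-f(y')|\le Cw_u$.

Let the arc have level $i$. If its level-$i$ cell is visited, then (8) and (6) give

$$|f(y)-f(y')|\le h(y)+h(y')-2h_b=2(h_u-h_b+L)+w_u\le Cw_u .$$

Otherwise both nodes are off the trunk and have the same anchor, so the difference is $w_u$.

Thus $f$ is a maximum of $C$-Lipschitz functions along each non-trunk wire. It changes by one across every other edge.

Next we find a neighbor that is better by at least one for every vertex except the last trunk center.

- On the trunk, move forward.
- Elsewhere in the gadget of a trunk node, move toward its center. In the added tree, move toward the first center.
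- Inside a non-trunk wire, the maximizing term of (7) increases by at least one in one direction.
- In the gadget of a non-trunk node, move backward. This needs checking only at an in-tree leaf. If the incoming arc has level $i$, the node is the entry of its cells of lower levels, so none of them is visited. The node and the arc therefore have the same anchor, and the third term of (7) supplies the gain.

The bound on $|f|$ follows from (8) with $\theta=0$. $\square$

### B.4 Resampling the Trunk

Choose a trunk $\xi$ by taking a uniform outgoing arc at every step. For $0\le j\le n^m-2$, let $\xi^j$ follow $\xi$ up to its node at step $j$ and then continue with fresh uniform choices. Let $f$ and $f^j$ be the corresponding functions. The pair $(\xi,\xi^j)$ is exchangeable.

**Lemma 14.** *For every vertex $v$,*

$$\sum_j\mathbb E\Big[\min\big\{1,\Delta^2(f^j(v)-f(v))_+^2\big\}\ \Big|\ \xi\Big]\le32(m+1)L^2\Delta^2 .$$

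*Proof.* Fix $j$. Call a node $(u,a)$ *exposed* if $u\ge j$ and $a$ agrees with the node of $\xi^j$ at step $u$ in all coordinates $k\ge i(j,u)$.

If $u>j$, coordinate $i(j,u)$ of that trunk node was set by a fresh uniform choice. Hence, given $\xi$, the node is exposed with probability at most $1/M_{i(j,u)}$. This also holds for $u=j$, as $M_0=1$.

We claim that $f^j(v)>f(v)$ is possible only if $v$ lies in the gadget of an exposed node $(u,a)$, or on a wire incident to it, with

$$f^j(v)-f(v)\le2H_{i(j,u)}.\tag{9}$$

*Exposed nodes.* An exposed node lies in the level-$i(j,u)$ cell that contains the common trunk node at step $j$. Both trunks visit this cell. So (8) gives (9) on all its gadgets and internal wires.

*Other nodes.* Let $(u,a)$ be unexposed. We show that every cell containing it that is visited by $\xi^j$ is also visited by $\xi$. If $u\le j$, the cell's entry is at a step at most $j$. If $u>j$, the cell has level at least $i(j,u)$, since a lower level would make the node exposed. Its entry is then again at a step at most $j$. In both cases $\xi$ passes through that entry.

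It follows that the anchors of this node and of its incident arcs are no larger under $\xi^j$ than under $\xi$. If $u<j$, the two functions agree on its gadget. If $u\ge j$, the node is off $\xi^j$, and rule 3 together with (8) gives $f^j\le f$ on its gadget.

*Wires.* Consider a wire from $y$ to $y'$, joining steps $u$ and $u+1$. If $u<j$, the two functions agree on it. Let $u\ge j$.

If its head is exposed, then $i(u,u+1)\le i(j,u+1)$. The wire is therefore internal to the common cell described above, and (9) holds for the head.

If its head is unexposed, the wire is not on $\xi^j$. If it is on $\xi$, then $f=h\ge f^j$ there. Otherwise (7) applies to both functions, and its second and third terms do not increase from $f$ to $f^j$. So $f^j(v)-f(v)\le(f^j(y)-f(y))_+$, and the claim follows from the gadget of the tail. This proves the claim.

Each vertex is associated with at most two nodes. For a given $u$, at most $n^i$ values of $j$ satisfy $i(j,u)=i$. By Lemma 12, the sum in the statement is at most

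$$2\sum_{i=0}^m\frac{n^i}{M_i}\min\{1,4\Delta^2H_i^2\}\le2\sum_{i=0}^m\frac{n^i}{M_i}\,16L^2\Delta^2\min\{1/\Delta,g^i\}^2\le32(m+1)L^2\Delta^2.\qquad\square$$

**Lemma 15.** *Under (5), every algorithm that succeeds with probability at least $2/3$ on all these instances makes at least*

$$\frac{n^m-1}{9216\,(m+1)L^2\Delta^2}$$

*expected queries on one of them. For $\Delta=1$, this also holds with exact observations.*

*Proof.* We may assume that all expected costs are finite. For each $j$, coordinate $i(j,n^m-1)$ of the last node of $\xi^j$ is fresh. So the two trunks end at different nodes with probability at least $1/2$.

On this event, apply Lemma 11. At each vertex, bound the minimum of the two query counts by the count under the instance with the smaller mean. By exchangeability,

$$\mathbb E\sum_v\min\big\{1,\Delta^2(f^j(v)-f(v))_+^2\big\}\,N_{\Delta f}(v)\ge\frac1{288}.$$

Sum over the $n^m-1$ values of $j$. Since $N_{\Delta f}(v)$ depends only on $\xi$, Lemma 14 gives

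$$\frac{n^m-1}{288}\le32(m+1)L^2\Delta^2\;\mathbb E\sum_vN_{\Delta f}(v).\qquad\square$$

### B.5 Choice of Parameters

*Proof of Theorem 7.* Condition (5) implies $m\le L$. Whenever it holds, Lemma 15 therefore gives

$$\ln P(K,C,\Delta)\ge m\ln n-O(\ln\ln K).$$

*Parts 1 and 3.* Take $n=C$, $a=\ln C+5$, $s=\ln(1/\Delta)$ and $\ell=\ln(K/(2L))$. Then $g\le e^a$, and $M_i\le e^{\psi(ia)}$ for $i\ge1$. Hence

$$\ln\Big(g^mM_m\prod_{i=1}^mM_i\Big)\le\sum_{i=1}^{m+2}\psi(ia)\le\frac{\Psi((m+3)a)}a .$$

So (5) holds for $m=\lfloor X(a\ell,s)/a\rfloor-3$, which tends to infinity by (2). This choice gives

$$m\ln n\ge\frac{\ln C}{\ln C+5}\,X(a\ell,s)-4\ln C.$$

By (2), $X(a\ell,s)\ge(1-o(1))X(\ln K\ln C,s)$. Both $\ln C$ and $\ln\ln K$ are negligible against this quantity, uniformly in $s$. The leading fraction always exceeds $0.12$, and it tends to one when $C\to\infty$. This proves both lower bounds.

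When $C\to\infty$, we also have

$$|f|\le2Le^{ma}\le\exp\Big((1+o(1))\sqrt{\tfrac23\ln K\ln C}\Big).$$

If $s\ge\sqrt{\ln K\ln C}$, the shifted means $\frac12+\Delta f$ therefore lie in $[0,1]$ for large $K$.

*Part 2.* Take $n=\lfloor C\sqrt{\ln K}\rfloor$. Then $\ln n\to\infty$ and $\ln n=o(\ln K)$. Moreover $g\le2ne^{4\sqrt{\ln K}}$ and $M_i\le2n^i/\Delta^2$. For fixed $\Delta$, the logarithm of the left side of (5) is at most

$$\tfrac12m^2\ln n+O\big(m\ln n+m\sqrt{\ln K}\big).$$

Fix $\zeta\in(0,1)$ and let $m=\lfloor(1-\zeta)\sqrt{2\ln K/\ln n}\rfloor$. The first term is at most $(1-\zeta)^2\ln K$, and the second is $o(\ln K)$. So (5) holds for large $K$, and

$$m\ln n\ge(1-\zeta-o(1))\sqrt{\ln K\ln(C^2\ln K)}.$$

Since $\zeta$ is arbitrary, the claim follows. $\square$
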